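# When Adaptive Bayesian Quadrature Breaks the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Bayesian quadrature (ABQ) models a positive integrand as a transformed Gaussian process and lets the observed values steer the design. Kanagawa and Hennig proved that such methods converge, and left open whether and when they are fundamentally better than non-adaptive ones. We answer this for integrals of $e^g$ against $N(0,I_d/\beta)$. Here $g$ ranges over the whole ball of radius $\lambda\beta$ in a Matérn space of smoothness $2<\nu<4$, and $\beta$ is at least a fixed power of $d$.

Every non-adaptive method, random or not, needs about $\beta^{d/\nu}$ evaluations. Below an explicit critical value $\lambda_\infty$, ABQ needs about $\mathrm{poly}(d)\,\beta^{j/\nu}$, where $j=\lfloor 2\lambda^2/(\lambda_\infty^2-\lambda^2)\rfloor$ does not depend on $d$. Away from the jumps of $j$, no algorithm has a smaller exponent. Above $\lambda_\infty$, every algorithm needs exponentially many evaluations. The critical value is $\sqrt3$ times the one at which log-concavity is lost. One of our two rules also has error bars valid at all times for every kernel. In fixed dimension and for Sobolev kernels, it is optimal on individual integrands up to a logarithm.

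## 1 Introduction

Marginal likelihoods and partition functions are integrals of positive functions that are expensive to evaluate and whose mass lies in places not known in advance. We write such an integral as
$$Z=Z(g)=\int T(g(x))\,d\mu(x),$$
where $\mu$ is a known probability measure, $T$ is a known transformation such as $\exp$, and $g$ can be evaluated pointwise. The task is to find $Z$ to relative error $\varepsilon$ with few evaluations.

Adaptive Bayesian quadrature [6, 14] places a Gaussian process (GP) prior on $g$ and chooses each point in the light of the values seen so far. Kanagawa and Hennig [17] proved convergence rates for a broad class of these methods, assuming that $g$ lies in the reproducing kernel Hilbert space (RKHS) of the prior. Their bounds pass through the largest weighted posterior variance, which depends on the design alone, so they cannot show a benefit from adaptivity. They closed by asking why, how and when ABQ is better than non-adaptive quadrature, with high-dimensional integration as the goal.

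We show that the benefit can be exponential in the dimension under the RKHS assumption alone, and we locate the point at which it ends. The integrals we consider are, up to a known factor,
$$\int_{\mathbb R^d}\exp\big(\beta\,(u(x)-|x|^2/2)\big)\,dx,\qquad \|u\|\le\lambda,$$
with the norm of a Matérn kernel of smoothness $2<\nu<4$. The inverse temperature $\beta$ is at least a fixed power of $d$. Put
$$\lambda_\infty=2\sqrt{(\nu-1)(\nu-2)},\qquad \lambda_j=\lambda_\infty\sqrt{j/(j+2)}.$$
At fixed accuracy, and with $1/\nu$ understood up to an arbitrarily small error, the worst-case numbers of evaluations are as follows.

| Radius | Non-adaptive methods | Adaptive methods |
|---|---|---|
| $0<\lambda<\lambda_1$ | at least $\beta^{d/\nu}$ | ABQ uses $\mathrm{poly}(d)\log^2\beta$ |
| $\lambda_j<\lambda<\lambda_{j+1}$, $1\le j\le d$ | at least $\beta^{d/\nu}$ | ABQ uses $\mathrm{poly}(d)\,\beta^{j/\nu}$, and all need $\beta^{j/\nu}$ |
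| $\lambda>\lambda_\infty$ | at least $\beta^{d/\nu}$ | all need $\beta^{(d-1)/\nu}$ |

Thus adaptivity replaces the dimension $d$ by the integer $j$. For the Matérn-5/2 kernel, $\lambda_1=1$ and $\lambda_\infty=\sqrt3$. Between these two values the class contains multimodal integrands.

Sec. 2 defines two ABQ rules and gives an error bound (Prop. 2.1). Sec. 3 bounds their cost by comparison with an accuracy profile that may depend on the unknown integrand. Sec. 4 contains the main results (Thms. 4.3 and 4.5). Their key ingredient is that the near-maximizers of the integrand form a set of dimension at most $j$, with constants independent of $d$ (Lemma 4.1). Sec. 5 treats individual integrands in fixed dimension.

**Related Work.** For linear problems on convex symmetric classes, adaptivity does not essentially help deterministic methods; see [25], and [18] for recent extensions. Our problem is nonlinear in $g$. Holzmüller and Bach [15] study it on $C^m$ balls on the cube, with constants depending on $d$, and find equal deterministic rates for adaptive and non-adaptive points. Cai and Scarlett [5] give worst-case bounds on RKHS balls in fixed dimension. Recent work also treats non-adaptive designs matched to $\mu$ [3] and posterior approximation by adaptive GP designs [20].

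The closest separation is due to Mathé and Novak [21]. They show that the Metropolis algorithm escapes a curse of dimensionality that binds non-adaptive methods, for expectations under *log-concave* densities. Normalizing constants of strongly log-concave densities can also be computed at polynomial cost [13]. The existence of a polynomial algorithm for $\lambda<\lambda_1$ is therefore known. What is new here is the range beyond log-concavity, the threshold, the optimal exponents, and the fact that Bayesian quadrature attains them.

Several tools are borrowed.

- Our deterministic rule uses the confidence-bound elimination of [8]. Lemma 4.1 bounds what is called the near-optimality dimension in optimization [23], and its proof includes an energy increment in the style of [12].
- Sampling from an acquisition function appears in [11, 16]. Our estimator combines control variates with adaptive importance sampling, as in [19]. Its analysis uses the Newton basis [22], a betting martingale [30] and a stopping rule like that of [7].
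- Lemma 3.1 is a weighted form of the determinant arguments in [9, 26, 27].
- Sec. 5 uses dyadic partitions as in [4], and a notion of optimality like that of [2].

**Notation.** $|\cdot|$ is the Euclidean norm. $\mathcal H$ is the RKHS of a kernel $k$, with norm $\|\cdot\|$, and $k_x=k(\cdot,x)$. Constants $C$ may change from line to line. Throughout, $0<\varepsilon\le1/2$, $0<\delta\le1/4$ and $c_\delta=\frac12+2\log(2/\delta)$.

## 2 Adaptive Bayesian Quadrature

### 2.1 The Model and the Competing Algorithms

**Assumption 1.** $\mu$ is a Borel probability measure on $\Omega\subset\mathbb R^d$. The kernel $k$ is continuous with $k(x,x)\le1$. The transformation $T:\mathbb R\to(0,\infty)$ is nondecreasing and convex. The latent function satisfies $\|g\|\le B$ for a known $B>0$.

Given $x_1,\dots,x_n$, let $P_n$ be the orthogonal projection onto the span of $k_{x_1},\dots,k_{x_n}$. Under the prior $\mathcal{GP}(0,k)$, the posterior mean and standard deviation are
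$$m_n=P_ng,\qquad \sigma_n(x)=\|k_x-P_nk_x\|.$$
They satisfy $|g-m_n|\le B\sigma_n$. The usual ABQ estimate is $I_n=\int T(m_n)\,d\mu$.

An *algorithm* knows $k,\mu,T,B,\varepsilon,\delta$. It evaluates $g$ sequentially, may use randomness, and returns $\hat Z$ after $N$ evaluations. We count only evaluations of $g$. The algorithm is *reliable* if
$$\mathbb P\big(|\hat Z-Z(g)|\le\varepsilon Z(g)\big)\ge1-\delta\qquad\text{whenever }\|g\|\le B.$$
It is *non-adaptive* if its possibly random set of points is chosen without reference to $g$.

### 2.2 Two Acquisition Rules

Both acquisition functions below have the generic form $F(\sigma_n^2(x))\,b_n(x)$ of [17].

**The greedy rule.** Let $T=\exp$, let $\mu$ have a positive continuous density $\varpi$, and fix a margin $\Lambda>0$. Put
$$g_n^\pm=m_n\pm B\sigma_n+\log\varpi,\qquad \mathcal A_n=\{x: g_n^+(x)\ge\sup g_n^--\Lambda\}.$$
If $\sup_{\mathcal A_n}\sigma_n\le\varepsilon/(4B)$, return $I_n$. Otherwise let $x_{n+1}$ maximize $\sigma_n^2\,1_{\mathcal A_n}$. This rule is deterministic.

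**The sampling rule.** Put
$$a_n=T(m_n+B\sigma_n)-T(m_n),\qquad A_n=\int a_n\,d\mu.$$
For $T=\exp$, this is $a_n=(e^{B\sigma_n}-1)e^{m_n}$. If $A_n=0$, return $I_n$. Otherwise draw $x_{n+1}$ from the distribution $a_n\,d\mu/A_n$. Define
$$Y_{n+1}=\frac{T(g(x_{n+1}))-T(m_n(x_{n+1}))}{a_n(x_{n+1})},\qquad w_n=\sum_{\ell<n}\frac1{A_\ell},\qquad \hat Z_n=\frac1{w_n}\sum_{\ell<n}\Big(\frac{I_\ell}{A_\ell}+Y_{\ell+1}\Big).$$
Return $\hat Z_n$ as soon as $w_n\hat Z_n\ge c_\delta(1+1/\varepsilon)$.

### 2.3 Error Bars for the Sampling Rule

**Proposition 2.1 (proof in Appendix A).** *Suppose that Assumption 1 holds, and let $M^*=\sup_n w_n|\hat Z_n-Z|$. Then $\mathbb EM^*\le2$ and $\mathbb P(M^*\le c_\delta)\ge1-\delta$. The sampling rule stops almost surely and is reliable.*

Integrating the pointwise error bound gives $|I_\ell-Z|\le A_\ell$. In contrast, $1/w_n$ is the harmonic mean of $A_0,\dots,A_{n-1}$ *divided by $n$*. The gain is $n$ rather than $\sqrt n$ because the squared corrections $Y_\ell^2$ sum to at most one over the entire run.

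## 3 Connections to Accuracy Profiles

A *profile* is a measurable function $\theta:\Omega\to(0,\infty)$, to be read as a target for $\sigma_n$. It is used only in the analysis, so it may depend on $g$. Let $D(\theta)$ be the supremum of the lengths of sequences $z_1,z_2,\dots$ such that
$$\operatorname{dist}\big(k_{z_i},\operatorname{span}\{k_{z_l}:l<i\}\big)>\theta(z_i)\qquad\text{for all }i.$$
Deleting points from a design only increases these distances. Hence, in any design,
$$\#\{n:\sigma_n(x_{n+1})>\theta(x_{n+1})\}\le D(\theta).\tag{1}$$

**Lemma 3.1 (proof in Appendix B.1).** *Let $v_1,\dots,v_J$ lie in a Hilbert space containing $\mathcal H$, and let $G=I+\sum_iv_i\otimes v_i$. Suppose that for each $x$ there is $\alpha\in\mathbb R^J$ with*
$$\Big\|k_x-\sum_i\alpha_iv_i\Big\|^2+|\alpha|^2\le\theta(x)^2/4.$$
*Then $D(\theta)\le3\log\det G$. In particular, if $V$ is a subspace, $\tau>0$ and $\theta(x)\ge2\operatorname{dist}(k_x,V)+2\tau$ for all $x$, then*
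$$D(\theta)\le3\dim V\,\log(1+\tau^{-2}).$$

The uncertainty that a profile leaves in the integral is measured by
$$R(\theta)=\frac1Z\int\big(T(g+2B\theta)-T(g)\big)\,d\mu.$$
The sampling rule competes with all profiles at once.

**Theorem 3.2 (proof in Appendix B.2).** *Under Assumption 1, the sampling rule satisfies*
$$\mathbb EN\le1+\inf_\theta\big\{2D(\theta)+4c_\delta R(\theta)/\varepsilon\big\}.$$

Our lower bounds rest on a standard indistinguishability argument.

**Lemma 3.3 (proof in Appendix B.3).** *Let $\|g\|,\|g'\|\le B$, let $g=g'$ outside a closed set $S$, and let $Z(g')>(1+4\varepsilon)Z(g)$. Then every reliable algorithm, run on $g$, evaluates a point of $S$ with probability at least $1/2$.*

## 4 The Power of Adaptivity in High Dimensions

**Assumption 2.** $\Omega=\mathbb R^d$, $\mu=N(0,I_d/\beta)$, $T=\exp$ and $B=\lambda\beta$. The kernel is
$$k(x,y)=\mathbb E\,e^{-t|x-y|^2/2},$$
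where $t>0$ is a random variable whose law does not depend on $d$, and $\mathbb Et^s<\infty$ for a given $s>2$.

Gaussian and inverse multiquadric kernels are covered for every $s$. The Matérn kernel $\frac{2^{1-\nu}}{\Gamma(\nu)}|x-y|^\nu K_\nu(|x-y|)$ corresponds to $1/t\sim\chi^2_{2\nu}$, and is covered for $2<s<\nu$. Define
$$\lambda_\infty=(\mathbb Et^2)^{-1/2},\qquad\lambda_j=\lambda_\infty\sqrt{j/(j+2)}.$$
For the Matérn kernel, these are the values given in Sec. 1. We write $g=\beta u$ with $\|u\|\le\lambda$, and
$$U(x)=u(x)-|x|^2/2,\qquad U^*=\max U,\qquad\Delta=U^*-U,\qquad E_\eta=\{\Delta\le\eta\}.$$
In this section and Appendix C, **constants never depend on $d,\beta,u,\varepsilon$ or $\delta$**. They may depend on the law of $t$ and on fixed parameters such as $s,\lambda,j$.

### 4.1 Upper Bounds for ABQ

**Lemma 4.1 (proof in Appendix C.2).** *Suppose that Assumption 2 holds and $\lambda<\lambda_{j+1}$ for an integer $j\ge0$. There are constants $C,\eta_0>0$ such that, for all $0<\eta\le\eta_0$, the set $E_\eta$ is covered by $C\eta^{-j/2}$ balls of radius $C\sqrt\eta$.*

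Two facts lie behind this lemma. Cancelling the Gaussian curvature in $j+1$ directions at one point costs norm at least $\lambda_{j+1}$. And every $u$ in the ball is nearly invariant under the rotations that fix some subspace of bounded dimension, which rules out a large number of separate peaks.

Fine resolution is therefore needed only near a $j$-dimensional set, while coarse resolution elsewhere costs a polynomial in $d$.

**Lemma 4.2 (proof in Appendix C.3).** *Under the assumptions of Lemma 4.1, there are constants $C_1,C$ such that, for $0<\tau\le1/2$, the profile*
$$\theta=\tau+\min\{\Delta/(8\lambda),\ C_1\Delta^{s/2}\}$$
*satisfies $D(\theta)\le Cd^C\tau^{-j/s}\log^2(1/\tau)$.*

**Theorem 4.3 (proof in Appendix C.4).** *Suppose that Assumption 2 holds and $\lambda<\lambda_{j+1}$ for an integer $j\ge0$. There is a constant $C$ with the following property. Let $\beta\ge C$, and put*
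$$\Lambda=8sd\log\beta,\qquad\varepsilon_\beta=\beta(\Lambda/\beta)^{s/2},\qquad N_*=Cd^C(\beta/\varepsilon)^{j/s}\log^2(\beta/\varepsilon).$$
*Then for every $g$ with $\|g\|\le\lambda\beta$:*

*(i) If $\varepsilon\ge C\varepsilon_\beta$, the greedy rule with margin $\Lambda$ stops after at most $N_*$ evaluations, with relative error at most $\varepsilon$.*

*(ii) If $\varepsilon_\beta\le1$, the sampling rule satisfies $\mathbb EN\le N_*+Cc_\delta(1+\varepsilon_\beta/\varepsilon)$.*

Since $s>2$, for $d\ge2$ and a large constant $K$, part (i) applies when $\beta\ge(d/\varepsilon)^K$. Part (ii) applies to every $\varepsilon$ when $\beta\ge d^K$.

### 4.2 Lower Bounds for All Algorithms

With a Matérn kernel, a reliable algorithm must look near every maximizer of $U$.

**Lemma 4.4 (proof in Appendix C.5).** *Suppose that Assumption 2 holds with a Matérn kernel, $\nu>2$. Fix $0\le\lambda'<\lambda$ and $0<\kappa<1/\nu$. There is a constant $K$ such that the following holds for $d\ge2$ and $\beta\ge d^K$. If $\|u\|\le\lambda'$ and $z$ maximizes $U$, then every reliable algorithm, run on $\beta u$, evaluates a point within distance $\beta^{-\kappa}$ of $z$ with probability at least $1/2$.*

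**Theorem 4.5 (proof in Appendix C.6).** *Suppose that Assumption 2 holds with a Matérn kernel, $\nu>2$, and fix $s'>\nu$. Each statement below holds for all $d\ge2$ and $\beta\ge d^K$, with a suitable constant $K$.*

*(a) For any $\lambda>0$, every reliable non-adaptive algorithm has $\mathbb EN\ge\beta^{d/s'}$.*

*(b) If $\nu<4$, $1\le j\le d$ and $\lambda>\lambda_j$, there is a $g$ in the ball on which every reliable algorithm has $\mathbb EN\ge\beta^{j/s'}$.*

*(c) If $\lambda>\lambda_\infty$, there is a $g$ in the ball on which every reliable algorithm has $\mathbb EN\ge\beta^{(d-1)/s'}$.*

Taking $s$ and $s'$ close to $\nu$ gives the table in Sec. 1. The two theorems also give the threshold directly.

**Corollary 4.6.** *Fix a Matérn kernel with $\nu>2$, and fix $\lambda,\varepsilon,\delta$. Let $\beta=d^K$ with $K$ a sufficiently large constant, and let $d\to\infty$. Reliable non-adaptive algorithms need $d^{\Omega(d)}$ evaluations. If $\lambda<\lambda_\infty$, deterministic ABQ needs only $d^{O(1)}$. If $\lambda>\lambda_\infty$, every reliable algorithm needs $d^{\Omega(d)}$ in the worst case.*

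### 4.3 Discussion of the Threshold

For $\lambda<\lambda_1$, every $U$ is strongly concave by (3) below. For $\lambda>\lambda_1$, let $u$ be the representer of $\partial_1^2$ at the origin, scaled to norm $\lambda$. Then $U$ is even and $\partial_1^2U(0)>0$, so $U$ has at least two global maximizers. The polynomial range thus extends beyond log-concavity by the factor $\lambda_\infty/\lambda_1=\sqrt3$, whatever the value of $\nu>2$.

The gain comes from adaptivity rather than randomness, since Thm. 4.3(i) is deterministic and Thm. 4.5(a) covers randomized methods. The lower bounds also hold if each evaluation returns all existing derivatives of $g$, because the proof of Lemma 3.3 is unchanged.

The weak adaptivity condition of [17] keeps $b_n$ bounded away from zero, so that the whole domain is resolved. The greedy rule violates it. It stops resolving a region once the norm bound shows that the region carries negligible mass.

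## 5 Optimality on Individual Integrands

In fixed dimension we can treat every measure $\mu$ and compare algorithms integrand by integrand. Let $\Omega=[0,1]^d$, $T=\exp$ and $dp=e^g\,d\mu/Z$. For a dyadic cube $Q$, let $\ell_Q$ be its side length. Define
$$n(b,\varepsilon)=\#\big\{Q\text{ dyadic}:\ p(Q)\,(e^{b\ell_Q^\nu}-1)>\varepsilon\big\}.$$

**Theorem 5.1 (proof in Appendix D).** *Suppose that Assumption 1 holds and that $\mathcal H$ is norm-equivalent to the Sobolev space $H^{\nu+d/2}(\Omega)$ with $\nu>0$. Let $\|g\|\le B/2$. Let $N$ and $N'$ be the numbers of evaluations used on $g$ by the sampling rule and by an arbitrary reliable algorithm. Then, with constants depending only on $k$ and $d$,*
$$\mathbb EN\le Cc_\delta\big(1+n(B,\varepsilon)\big)\le C'c_\delta\log(2+B/\varepsilon)\,(1+\mathbb EN').$$

The competitor may be tailored to this particular $g$, as long as it remains reliable on the ball.

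Level $i$ has $2^{id}$ cubes. Once $B2^{-i\nu}\le1$, at most $2B2^{-i\nu}/\varepsilon$ of them are counted. Summing over levels gives
$$n(B,\varepsilon)\le C\big(1+B^{d/\nu}+(B/\varepsilon)^{d/(d+\nu)}\big).$$
For fixed $B$, this corresponds to the error rate $N^{-1-\nu/d}$, the classical optimal rate for randomized integration [24]. The rate proved for ABQ in [17] is $N^{-\nu/d}$.

## 6 Conclusion and Outlook

For the integrals of Sec. 4, the question of Kanagawa and Hennig has a quantitative answer. A non-adaptive design must cover every place where some integrand in the class could peak. An adaptive design needs to cover only the places where the actual integrand nearly peaks. The first set has dimension $d$. The second has dimension at most $j$, which is independent of $d$ below $\lambda_\infty$.

The results have limits. They count evaluations, and treat maximizing, sampling and integrating the surrogate as free. They need a known norm bound and, in Sec. 4, a low temperature. The degree of our polynomial in $d$ is not optimized and grows as $\lambda$ approaches $\lambda_{j+1}$. The exponents at the jump points $\lambda=\lambda_j$, and for $\nu\ge4$, are not determined. We also do not know whether the acquisition rules of [6, 14] achieve the same gain without modification.

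## A Appendix for Section 2: Proof of Prop. 2.1

Let $e_n(x)=(k_x-P_nk_x)/\sigma_n(x)$, with $e_n(x)=0$ if $\sigma_n(x)=0$. Then
$$g(x)-m_n(x)=\sigma_n(x)\langle g,e_n(x)\rangle.$$
For $|v|\le1$ and $b\ge0$, monotonicity and convexity give
$$|T(y+vb)-T(y)|\le T(y+|v|b)-T(y)\le|v|\,\big(T(y+b)-T(y)\big).$$
Hence
$$|T(g(x))-T(m_n(x))|\le a_n(x)\,|\langle g,e_n(x)\rangle|/B.$$
In particular, the left side vanishes wherever $a_n$ does. If $A_n=0$, then $I_n=Z$, and we freeze all processes from that time on.

The vectors $e_n(x_{n+1})$, $n\ge0$, are orthonormal. Bessel's inequality therefore gives $\sum_\ell Y_\ell^2\le1$ almost surely.

The conditional mean of $Y_{\ell+1}$ given $x_1,\dots,x_\ell$ is $\bar Y_{\ell+1}=(Z-I_\ell)/A_\ell$. Thus
$$M_n:=w_n(\hat Z_n-Z)=\sum_{\ell\le n}(Y_\ell-\bar Y_\ell)$$
is a martingale with $\mathbb EM_n^2\le1$. Doob's inequality gives $\mathbb EM^*\le2$.

For either sign, $\prod_{\ell\le n}(1\pm Y_\ell/2)/(1\pm\bar Y_\ell/2)$ is a positive martingale with mean one. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, it is at least $\exp(\pm M_n/2-1/4)$. By Ville's inequality, it ever reaches $2/\delta$ with probability at most $\delta/2$. This proves $\mathbb P(M^*\le c_\delta)\ge1-\delta$.

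Since $A_n\le T(2B)$ and $M^*<\infty$, the quantity $w_n\hat Z_n=w_nZ+M_n$ tends to infinity unless some $A_n$ vanishes. So the rule stops. If it returns $\hat Z_N$ and $M^*\le c_\delta$, then $w_NZ\ge c_\delta/\varepsilon$, and $|\hat Z_N-Z|\le c_\delta/w_N\le\varepsilon Z$. ∎

## B Appendices for Section 3

### B.1 Proof of Lemma 3.1

Every operator of the form $G=I+\sum_iv_i\otimes v_i$ satisfies the standard identities
$$\det(G+h\otimes h)=\big(1+\langle h,G^{-1}h\rangle\big)\det G,\qquad\langle h,G^{-1}h\rangle=\min_\alpha\Big\{\Big\|h-\sum_i\alpha_iv_i\Big\|^2+|\alpha|^2\Big\}.\tag{2}$$
Take $z_1,\dots,z_D$ as in the definition of $D(\theta)$, and put $h_i=k_{z_i}/\theta(z_i)$.

Add the operators $h_i\otimes h_i$ to $I$ in order. Each step at least doubles the determinant, because $h_i$ has distance more than one from the span of its predecessors. If we add them to $G$ instead, each step multiplies the determinant by at most $5/4$, by hypothesis. Since $I\preceq G$, we obtain $2^D\le(5/4)^D\det G$, and so $D\le3\log\det G$.

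For the last claim, let $(e_i)$ be an orthonormal basis of $V$, and take $v_i=e_i/\tau$ and $\alpha_i=\tau\langle k_x,e_i\rangle$. ∎

### B.2 Proof of Theorem 3.2

Fix $\theta$ and write $R=R(\theta)$. Since $m_\ell\le g+B\sigma_\ell$ and the increments of $T$ are nondecreasing,
$$a_\ell\le T(g+2B\sigma_\ell)-T(g+B\sigma_\ell)\le T(g+2B\sigma_\ell)-T(g).$$
The integral of $a_\ell$ over $\{\sigma_\ell\le\theta\}$ is therefore at most $RZ$.

Call a step $\ell<N$ *coarse* if $A_\ell>2RZ$. This is decided before $x_{\ell+1}$ is drawn. At a coarse step, $\sigma_\ell(x_{\ell+1})>\theta(x_{\ell+1})$ holds with conditional probability at least $1/2$. By (1), the expected number of coarse steps is at most $2D(\theta)$.

The number of other steps is at most $1+2RZw_{N-1}$. The rule did not stop at time $N-1$, so
$$Zw_{N-1}\le c_\delta(1+1/\varepsilon)+M^*.$$
By Prop. 2.1, the right side has expectation at most $c_\delta(1+1/\varepsilon)+2\le2c_\delta/\varepsilon$. ∎

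### B.3 Proof of Lemma 3.3

Run the algorithm on $g$ and $g'$ with the same randomness. If the first run avoids $S$, the outputs coincide. They cannot both be accurate, because $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Hence $S$ is avoided with probability at most $2\delta\le1/2$. ∎

## C Appendices for Section 4

### C.1 Dimension-Free Estimates

**Derivatives.** Let $\omega=\sqrt t\,\xi$, with $\xi\sim N(0,I_d)$ independent of $t$, and put $\Phi(x)=e^{i\omega\cdot x}$. Regard complex $L_2$ of this probability space as a real Hilbert space. Then $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$, so we may identify $k_x$ with $\Phi(x)$. For a unit vector $v$, the law of $\omega\cdot v$ does not depend on $d$ and has a finite moment of order $2s$.

The map $\Phi$ is twice continuously differentiable, with $\partial_v^2\Phi=-(\omega\cdot v)^2\Phi$. For orthonormal $v_1,\dots,v_l$, the functional $u\mapsto\frac1l\sum_i\partial_{v_i}^2u(x)$ thus has squared norm
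$$\mathbb Et^2\cdot\mathbb E(\chi_l^2/l)^2=\mathbb Et^2\,(1+2/l)=\lambda_l^{-2}.$$
Consequently,
$$\Big|\frac1l\sum_{i\le l}\partial_{v_i}^2u(x)\Big|\le\frac{\|u\|}{\lambda_l}.\tag{3}$$
Let $a=\min(s-2,1)$. The bound $|e^{ib}-1|\le2|b|^a$ and Hölder's inequality give
$$\|\nabla^2u(x)-\nabla^2u(y)\|_{\rm op}\le C|x-y|^a\qquad\text{for }\|u\|\le\lambda.\tag{4}$$

**The size of $Z$.** We have
$$Z=e^{\beta U^*}(\beta/2\pi)^{d/2}\int e^{-\beta\Delta}\,dx.$$
Let $x^*$ maximize $U$. From $|u|\le\lambda$ and (3),
$$|x|^2/2-2\lambda\le\Delta(x)\le(1+\lambda/\lambda_1)\,|x-x^*|^2/2.$$
Using also $\beta\Delta\ge\Delta$, we get
$$(1+\lambda/\lambda_1)^{-d/2}\le Ze^{-\beta U^*}\le e^{2\lambda}\beta^{d/2}.$$
For $\beta\ge C$, this gives
$$\beta^{-d}\le Ze^{-\beta U^*}\le\beta^d.\tag{5}$$

**Tails.** Let $\Lambda$ and $\varepsilon_\beta$ be as in Thm. 4.3, with $\beta\ge C$. Suppose that a function $F$ satisfies, on a set $S$,
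$$F(x)\le\beta U^*-\tfrac12\max\{\Lambda,\ \beta(|x|^2/2-2\lambda)\}.\tag{6}$$
Since $\beta\ge4$, the right side is at most $\beta U^*-\Lambda/4-|x|^2/2+2\lambda$. Hence
$$(\beta/2\pi)^{d/2}\int_Se^F\,dx\le e^{\beta U^*}\beta^{d}e^{-\Lambda/4}\le\beta^{2d-2sd}Z\le\varepsilon_\beta Z.\tag{7}$$

### C.2 Proof of Lemma 4.1

Let $\gamma=(1-\lambda/\lambda_{j+1})/2>0$. By (3), at most $j$ eigenvalues of $\nabla^2U(x)=\nabla^2u(x)-I$ exceed $-2\gamma$, at any point $x$. By (4), there is a constant $\rho_0\le1$ such that $\nabla^2U$ changes by at most $\gamma$ over distance $\rho_0$. Put $\eta_0=\gamma\rho_0^2/8$.

*Step 1: approximate symmetry.* For a subspace $W\subset\mathbb R^d$, let $\Pi_Wu$ be the average of $u\circ O$ over the orthogonal maps $O$ that fix $W$ pointwise. These maps act unitarily on $\mathcal H$, so $\Pi_W$ is the orthogonal projection onto the invariant functions. Its range grows with $W$, and $\Pi_Wu=u$ on $W$.

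Start with $W=\{0\}$. While some $x$ has $|u(x)-\Pi_Wu(x)|>\eta_0$, replace $W$ by $W'=W+\mathbb Rx$. Since $\Pi_{W'}u(x)=u(x)$ and $\|k_x\|=1$,
$$\|\Pi_{W'}u-\Pi_Wu\|>\eta_0.$$
These increments are mutually orthogonal, and their squared norms sum to at most $\|u\|^2$. The process therefore ends with
$$\dim W\le\lambda^2/\eta_0^2,\qquad\sup|u-\Pi_Wu|\le\eta_0.$$

*Step 2: a bounded number of balls.* Suppose first that $\dim W^\perp\ge j+2$. For $w\in W$ and $y\in W^\perp$, write $\Pi_Wu(w+y)=\Psi(w,r)$ with $r=|y|$.

For $r>0$, the second derivative of $\Pi_Wu$ along any unit vector of $W^\perp$ orthogonal to $y$ equals $\partial_r\Psi/r$. There are $j+1$ orthonormal such vectors, so (3) gives $\partial_r\Psi\le(1-2\gamma)r$. Integrating from $r=0$, where $\Psi(w,0)=u(w)$, yields
$$U(w+y)\le U(w)-\gamma|y|^2+\eta_0.$$
On $E_{\eta_0}$ this forces $\gamma|y|^2\le2\eta_0$. So $E_{\eta_0}$ lies within distance $\rho_0/2$ of $W$.

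If $\dim W^\perp<j+2$, then $d$ itself is bounded by a constant, and we replace $W$ by $\mathbb R^d$. In both cases $\dim W\le C$, and $|x|^2\le4\lambda+2\eta_0$ on $E_{\eta_0}$. Hence $E_{\eta_0}$ is covered by $C$ balls of radius $\rho_0$.

*Step 3: inside one ball.* Let $z$ be the centre. Let $P$ project onto the span of the eigenvectors of $\nabla^2U(z)$ with eigenvalues above $-2\gamma$. Then $\operatorname{rank}P\le j$, and $\nabla^2U\preceq-\gamma I+CP$ throughout the ball.

Take $x,x'\in E_\eta$ in the ball, and put $v=x-x'$. Then
$$-2\eta\le U(x)+U(x')-2U\big(\tfrac{x+x'}2\big)\le\tfrac14\big(-\gamma|v|^2+C|Pv|^2\big).$$
Thus $|v|^2\le C(\eta+|Pv|^2)$. Split the image of the ball under $P$ into $C\eta^{-j/2}$ sets of diameter at most $\sqrt\eta$. The corresponding parts of $E_\eta$ in the ball have diameter at most $C\sqrt\eta$. ∎

### C.3 Proof of Lemma 4.2

We construct a subspace $V\subset L_2$ such that
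$$2\operatorname{dist}(\Phi(x),V)\le\theta(x)-\tau/2\quad\text{for all }x,\tag{8}$$
with $\dim V\le Cd^C\tau^{-j/s}\log(1/\tau)$. Lemma 3.1, applied with $\tau/4$, then gives the claim.

*Near the maximum.* Let $q=\lceil s\rceil-1$. The Taylor polynomial of $e^{ib}$ of degree $q$ has error at most $2|b|^s$. So the span $V_z$ of the derivatives of $\Phi$ at $z$ up to order $q$ satisfies
$$\dim V_z\le(d+1)^q,\qquad\operatorname{dist}(\Phi(x),V_z)\le C|x-z|^s.$$
For $\eta\le\eta_0$, let $V(\eta)$ be the sum of the $V_z$ over the centres supplied by Lemma 4.1. Its dimension is at most $Cd^q\eta^{-j/2}$. For a suitable constant $C_1$,
$$2\operatorname{dist}(\Phi(x),V(\eta))\le C_1(\eta/2)^{s/2}\qquad(x\in E_\eta).$$

Fix a constant $\eta_1\le\eta_0$ such that $C_1\eta^{s/2}\le\eta/(8\lambda)$ for $\eta\le\eta_1$. Include in $V$ the spaces $V(\eta)$ for $\eta=\eta_1,\eta_1/2,\dots$, ending with the first value for which $C_1\eta^{s/2}\le\tau/2$. Their total dimension is within the stated bound.

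For $x\in E_{\eta_1}$, take the smallest listed $\eta\ge\Delta(x)$. Either $\eta/2<\Delta(x)$, or $\eta$ is the last value. In both cases (8) holds.

*Away from the maximum.* Outside $E_{\eta_1}$ we have $\theta-\tau\ge c:=C_1\eta_1^{s/2}$. Since $\Delta\ge|x|^2/2-2\lambda$, there is a constant $R_0$ with $\theta-\tau\ge2$ for $|x|>R_0$. There (8) holds because $\|\Phi(x)\|=1$.

For $|x|\le R_0$, approximate $\Phi(x)$ by
$$1_{\{t\le t_0\}}\sum_{m<l}\frac{(i\,\omega\cdot x)^m}{m!}.$$
This is a polynomial in $x$ with coefficients in $L_2$, so it lies in a fixed space of dimension at most $(d+1)^l$. Using $\mathbb E\xi_1^{2l}\le2^ll!$, the squared error is at most
$$\mathbb P(t>t_0)+(2t_0R_0^2)^l/l!.$$
Choose the constants $t_0$ and then $l$ so that this is at most $c^2/4$, and add this space to $V$. ∎

### C.4 Proof of Theorem 4.3

Use the profile of Lemma 4.2 with $\tau=\varepsilon/(16B)$, so that $D(\theta)\le N_*$.

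**(i)** Dropping the normalizing constant of $\varpi$ does not change $\mathcal A_n$. With this convention,
$$g_n^-\le\beta U\le g_n^+,\qquad g_n^+-g_n^-=2B\sigma_n.$$
The set $\mathcal A_n$ is compact and contains every maximizer of $U$.

*Number of steps.* Suppose the rule has not stopped, and let $\sigma=\sigma_n(x_{n+1})=\max_{\mathcal A_n}\sigma_n$. Then $\sigma>4\tau$. Evaluating $g_n^-$ at a maximizer of $U$ gives $\sup g_n^-\ge\beta U^*-2B\sigma$. As $x_{n+1}\in\mathcal A_n$, it follows that
$$\Delta(x_{n+1})\le4\lambda\sigma+\Lambda/\beta.$$
There are two cases.

- If $\Lambda/\beta\le2\lambda\sigma$, then $\theta(x_{n+1})\le\tau+3\sigma/4<\sigma$.
- Otherwise $\Delta(x_{n+1})\le3\Lambda/\beta$. The hypothesis $\varepsilon\ge C\varepsilon_\beta$ then gives $\theta(x_{n+1})\le\tau+3^{s/2}C_1\varepsilon_\beta/\beta\le2\tau<\sigma$.

Every step is thus counted in (1), and $N\le D(\theta)$.

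*Accuracy.* At termination, $|m_N-g|\le\varepsilon/4$ on $\mathcal A_N$. This set contributes at most $(e^{\varepsilon/4}-1)Z\le\varepsilon Z/2$ to the error.

Outside $\mathcal A_N$, put $F=\max(g,m_N)-\beta|x|^2/2$. Then $F\le g_N^+<\beta U^*-\Lambda$. Moreover, $|g|,|m_N|\le\lambda\beta$ and $U^*\ge-\lambda$, so $F\le\beta U^*-\beta(|x|^2/2-2\lambda)$. Thus (6) holds. By (7), this region contributes at most $\varepsilon_\beta Z\le\varepsilon Z/2$.

**(ii)** We have
$$2B\theta=\varepsilon/8+\min\{\beta\Delta/4,\ 2\lambda C_1\beta\Delta^{s/2}\}.$$
On $\{\beta\Delta\le\Lambda\}$, this is at most $\varepsilon+C\varepsilon_\beta\le C$. Hence $e^{2B\theta}-1\le C(\varepsilon+\varepsilon_\beta)$ there.

On the complement, $F=\beta U+\beta\Delta/4=\beta U^*-\frac34\beta\Delta$ satisfies (6). By (7), that region contributes at most $e^{\varepsilon/8}\varepsilon_\beta$ to $R(\theta)$. So $R(\theta)\le C(\varepsilon+\varepsilon_\beta)$, and Thm. 3.2 applies. ∎

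### C.5 Proof of Lemma 4.4

We need a compactly supported bump whose norm grows only polynomially in $d$. Let $r=\nu+d/2$ and $\phi(x)=(1-|x|^2)_+^r$. We claim that
$$\|\phi(\cdot/\rho)\|^2\le Cd^{\nu+1}\rho^{-2\nu}\qquad\text{if }\rho^2\le1/(r+1).\tag{9}$$

The Matérn kernel has spectral density $c_d(1+|\omega|^2)^{-r}$, where $c_d=\Gamma(r)/(\Gamma(\nu)\pi^{d/2})$. For $h(x)=\int e^{i\omega\cdot x}\check h(\omega)\,d\omega$, the Fourier formula for the RKHS norm gives
$$\|h(\cdot/\rho)\|^2=c_d^{-1}\rho^{-2\nu}\int|\check h(\omega)|^2(\rho^2+|\omega|^2)^r\,d\omega.\tag{10}$$
Distinguishing whether $|\omega|^2\ge r\rho^2$ shows that $(\rho^2+|\omega|^2)^r\le1+e|\omega|^{2r}$ under the hypothesis of (9).

For the constant term, Plancherel's theorem and $\int\phi^2\le2^d$ give $c_d^{-1}\int|\check\phi|^2\le1$. For the other term we use the classical formulas [28, Ch. IV], [29, §13.42]
$$\check\phi(\omega)=(2\pi)^{-d/2}2^r\Gamma(r+1)\,|\omega|^{-\nu-d}J_{\nu+d}(|\omega|),\qquad\int_0^\infty J_a(b)^2\,\frac{db}b=\frac1{2a}.$$
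In polar coordinates they give
$$c_d^{-1}\int|\check\phi|^2|\omega|^{2r}\,d\omega=\frac{4^\nu\Gamma(\nu)\,r^2\,\Gamma(r)}{(\nu+d)\,\Gamma(d/2)}\le4^\nu\Gamma(\nu)\,r^{\nu+1},$$
where we used $\Gamma(r)/\Gamma(r-\nu)\le r^\nu$. This proves (9).

Now take $\rho=\beta^{-\kappa}$ and
$$u'=u+\frac{3d\log\beta}\beta\,\phi\Big(\frac{\cdot-z}\rho\Big).$$
For $K$ large, (9) applies and gives
$$\|u'-u\|\le Cd^{(\nu+3)/2}\beta^{\kappa\nu-1}\log\beta\le\lambda-\lambda'.$$
So $\beta u'$ lies in the ball. The perturbation raises $\beta U^*$ by at least $3d\log\beta$. By (5), $Z(\beta u')\ge\beta^dZ(\beta u)>3Z(\beta u)$. Lemma 3.3 completes the proof. ∎

### C.6 Proof of Theorem 4.5

Fix $\kappa\in(1/s',1/\nu)$ and put $\rho=\beta^{-\kappa}$. By comparison of volumes, an $l$-dimensional ball of radius $\rho_1$ contains at least $(\rho_1/3\rho)^l$ points at mutual distances at least $3\rho$. Lifting these points shows the same for an $l$-dimensional sphere of radius at least $\rho_1$.

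Suppose that a random design meets the $\rho$-neighbourhood of each such point with probability at least $1/2$. The neighbourhoods are disjoint. For constant $\rho_1$, any $l\ge1$ and $K$ large, we get
$$\mathbb EN\ge\tfrac12(\rho_1/3\rho)^l\ge\beta^{l/s'}.\tag{11}$$
By Lemma 4.4, it remains to construct suitable sets of maximizers.

**(a)** At any point, the functionals $\partial_1,\dots,\partial_d$ are orthogonal with squared norm $\mathbb Et$. For each $z$ there is therefore a function $u_z$ with
$$\nabla u_z(z)=z,\qquad\|u_z\|=|z|/\sqrt{\mathbb Et}.$$
Let $|z|\le\rho_1:=\frac12\sqrt{\mathbb Et}\,\min(\lambda,\lambda_1)$. Then $\|u_z\|\le\lambda/2$. By (3), the corresponding $U$ is concave, so its critical point $z$ is a maximizer. A non-adaptive design has the same law for all the $u_z$. Hence (11) holds with $l=d$.

**(b)** Write $x=(w,y)\in\mathbb R^j\times\mathbb R^{d-j}$. Let $u_0$ be $\lambda_j^2$ times the representer of $\frac1j\sum_{i\le j}\partial_i^2$ at the origin. Then $\|u_0\|=\lambda_j$ and
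$$u_0(x)=-\lambda_j^2\,\mathbb E\big[t\,(1-t|w|^2/j)\,e^{-t|x|^2/2}\big].$$
Put $U_0=u_0-|x|^2/2$, and recall that $\lambda_j^2\,\mathbb Et^2=j/(j+2)$. The bounds $(1-a/j)e^{-a/2}\le1$ and $1-e^{-a}\le a$ for $a\ge0$ give
$$U_0(w,y)\le U_0(w,0)-\frac{|y|^2}{j+2}.\tag{12}$$
A direct calculation also gives
$$F(w):=U_0(0)-U_0(w,0)=\lambda_j^2\,\mathbb E\big[t\,\psi(t|w|^2)\big],$$
where
$$\psi(a)=\Big(e^{-a/2}-1+\frac a2\Big)+\frac aj\big(1-e^{-a/2}\big).$$
The function $\psi$ is entire, is nonnegative on $[0,\infty)$, and has a double zero at $0$.

We show that the maximum of $U_0$ at the origin can be flattened at arbitrarily small cost in norm. Fix $\chi\in C_c^\infty(\mathbb R^j)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Let $\|\cdot\|_j$ be the Matérn norm on $\mathbb R^j$, which is a Sobolev norm. By (10),
$$\|h(\cdot/\varrho)\|_j\le\varrho^{-\nu}\|h\|_j\qquad(0<\varrho\le1).$$
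We claim that
$$\big\|\chi\,\psi(b|\cdot|^2)\big\|_j\le C\min(b^2,b^{\nu/2})\qquad(b>0).$$
For $b\le1$, each derivative of $b^{-2}\psi(b|w|^2)$ is bounded on the support of $\chi$, uniformly in $b$. For $b\ge1$, the polynomial part of $\psi$ contributes $O(b)$. The remaining part is $\chi$ times a Schwartz function of $\sqrt b\,w$, which contributes $O(b^{\nu/2})$. Since $2<\nu<4$, the claim follows.

Put $h_\varrho=\chi(\cdot/\varrho)F$. Minkowski's inequality and the claim with $b=t\varrho^2$ yield
$$\|h_\varrho\|_j\le C\,\mathbb E\big[t\min(t^2\varrho^{4-\nu},\,t^{\nu/2})\big].$$
The moment $\mathbb Et^{1+\nu/2}$ is finite because $1+\nu/2<\nu$. By dominated convergence, the right side tends to zero with $\varrho$. Fix $\varrho$, independently of $d$, such that
$$\|h_\varrho\|_j\le\min\Big\{\frac{\lambda-\lambda_j}2,\ \frac{2\lambda_1}{j+2}\Big\}.$$

The restriction of $k$ to $\mathbb R^j\times\{0\}$ is the same Matérn kernel. By the restriction theorem [1], $h_\varrho$ has a unique extension $h\in\mathcal H$ of the same norm. Uniqueness makes $h$ even in $y$, so (3) gives
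$$h(w,y)\le h_\varrho(w)+|y|^2/(j+2).$$
Let $u=u_0+h$. Then $\|u\|\le(\lambda+\lambda_j)/2<\lambda$, and by (12),
$$U(w,y)\le U(w,0)=U_0(0)-\big(1-\chi(w/\varrho)\big)F(w)\le U_0(0).$$
Equality holds on the disc $\{|w|\le\varrho,\ y=0\}$. Hence (11) holds with $l=j$.

**(c)** Fix $\lambda'\in(\lambda_\infty,\lambda)$. Let $u$ be the representer of $\frac1d\sum_{i\le d}\partial_i^2$ at the origin, scaled to norm $\lambda'$. It is rotation invariant, so
$$\nabla^2U(0)=(\lambda'/\lambda_d-1)I\succeq(\lambda'/\lambda_\infty-1)I.$$
By (4), $\nabla^2U$ is positive definite on a ball of constant radius $\rho_1$ about the origin. That ball contains no maximizer. By rotation invariance, the maximizers include a sphere of radius at least $\rho_1$. Hence (11) holds with $l=d-1$. ∎

## D Appendix for Section 5: Proof of Theorem 5.1

We assign boundary points so that the dyadic cubes of each level partition $\Omega$ and the partitions are nested.

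*Changing constants.* For $K\ge1$,
$$n(Kb,\varepsilon/K)\le C_K\big(1+n(b,\varepsilon)\big).\tag{13}$$
To see this, choose $i$ with $2^{i\nu}\ge K^2$. Since $e^{Ka}-1\ge K(e^a-1)$, the $i$-th ancestor of a cube counted on the left is counted on the right. Each cube is the $i$-th ancestor of $2^{id}$ cubes, and boundedly many cubes have no $i$-th ancestor.

*Upper bound.* Fix a unisolvent set in $[0,1]^d$ for the polynomials of degree less than $\nu+d/2$. Let $z_{Q,i}$ be its scaled copy in $\overline Q$, with Lagrange polynomials $L_{Q,i}$. The Bramble–Hilbert lemma [10], Sobolev embedding and scaling give, for $h\in\mathcal H$ and $x\in\overline Q$,
$$\Big|h(x)-\sum_iL_{Q,i}(x)h(z_{Q,i})\Big|\le C\ell_Q^\nu\|h\|,\qquad|L_{Q,i}(x)|\le C.$$
Put $v_{Q,i}=k_{z_{Q,i}}/\ell_Q^\nu$ and $\alpha_i=\ell_Q^\nu L_{Q,i}(x)$. For some constant $C_1$,
$$\Big\|k_x-\sum_i\alpha_iv_{Q,i}\Big\|^2+|\alpha|^2\le C_1^2\ell_Q^{2\nu}/4\qquad(x\in\overline Q).\tag{14}$$

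The cubes counted by $n(2C_1B,\varepsilon)$ form a finite family that is closed under taking parents. Let $\mathcal T$ consist of the root, these cubes and their children. The leaves of $\mathcal T$ partition $\Omega$, and none of them is counted. Set $\theta=C_1\ell_Q^\nu$ on each leaf $Q$. Then $R(\theta)\le\varepsilon|\mathcal T|$.

By (14), the vectors $v_{Q,i}$ with $Q\in\mathcal T$ satisfy the hypothesis of Lemma 3.1. Add the operators $v_{Q,i}\otimes v_{Q,i}$ to $I$, parents before children. Each root vector multiplies the determinant by at most two. Every other vector multiplies it by at most $1+4^{\nu-1}C_1^2$, by (2) and by (14) for the parent cube. Hence $D(\theta)\le C|\mathcal T|$. Thm. 3.2 and (13) give the first inequality.

*Lower bound.* Scaling a fixed smooth bump gives functions $\phi_Q\ge0$ that equal one on $Q$, vanish outside the tripled cube $3Q$, and satisfy $\|\phi_Q\|\le C_2\ell_Q^{-\nu}$. Put $b=B/(2C_2)$.

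If $Q$ is counted by $n(b,4\varepsilon)$, then $g'=g+b\ell_Q^\nu\phi_Q$ has $\|g'\|\le B$ and $Z(g')>(1+4\varepsilon)Z(g)$. By Lemma 3.3, the competing algorithm evaluates a point of $\overline{3Q}$ with probability at least $1/2$.

Counted cubes satisfy $b\ell_Q^\nu>\log(1+4\varepsilon)\ge\varepsilon$, so they occupy at most $C\log(2+B/\varepsilon)$ levels. Each point lies in boundedly many tripled cubes per level. Summing the probabilities gives
$$n(b,4\varepsilon)\le C\log(2+B/\varepsilon)\,\mathbb EN'.$$
With (13), this proves the second inequality. ∎
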